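\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,booktabs}

\def\th{\bm\theta}
\def\h{\mathbf h}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\v{\mathbf v}
\def\w{\mathbf w}
\def\f{\mathbf f}
\def\A{\mathbf A}
\def\B{\mathbf B}
\def\C{\mathbf C}
\def\F{\mathbf F}
\def\G{\mathbf G}
\def\I{\mathbf I}
\def\W{\mathbf W}
\def\Ac{\mathcal A}
\def\Pc{\mathcal P}
\def\CC{\mathbb C}
\def\RR{\mathbb R}
\def\E{\mathbb E}
\def\Re{\mathfrak{Re}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\begin{document}

\title{\huge Linear Space-Time Coding for Multi-Antenna Federated Learning:
Worst-Case Tradeoffs Between Bandwidth and Guaranteed Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the joint downlink-uplink beamforming design of Zhang et al.\ for analog federated learning (FL) can be improved by replacing its beams with linear space-time codes. We allow any block length, require the power and noise guarantees to hold in every direction of the model space, and measure performance by the per-round noise term of their convergence bound. If the aggregation weights are free, no such code improves the optimum by more than a factor of four. If the weights are prescribed, the answer depends on the rate $R\le1$, where beamforming has $R=1$. With $K$ devices and at least three antennas, the worst-case ratio of the best code to the semidefinite relaxation is, up to absolute constants, $\min\{K,1/(1-R)\}$ for complex-linear codes, and the square root of this quantity for real-linear codes. For complex-linear codes on $N\ge2$ antennas and $R<1$, we also show that the largest gain guaranteed over all unit-norm channels is exactly $1/\lceil(N-1)/(1-R)\rceil$.
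\end{abstract}

\section{Introduction}
In wireless federated learning (FL), a base station (BS) and many devices exchange a large real vector in every round of training. Analog transmission makes this exchange cheap, since one broadcast reaches all devices and the uplink channel adds their local models over the air \cite{Yang}. However, every device must then be served by the same antenna processing, and no outer code protects a device that this processing serves poorly.

Zhang et al.\ \cite{Zhang,ZhangJ} designed the two links jointly for a multi-antenna BS. Their scheme packs two real parameters into each complex symbol, uses one beam per link, and accepts the aggregation weights that result from the beams and powers. The last choice hides the cost of the first two, because a device near a null of the beam simply receives a small weight. When the local datasets differ, the weights should instead be those of the global loss. We ask what the packing and the single beam cost in each case, and how much extra bandwidth removes this cost.

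The two ends of the bandwidth range have been studied for multicasting. At the full rate $R=1$, a beam loses a worst-case factor of order $K$ against the semidefinite relaxation (SDR) with $K$ users \cite{Luo}. Two beams combined with the Alamouti code \cite{Alamouti} lose $O(\sqrt K)$ \cite{Wu}. At $R=1/2$, orthogonal designs \cite{Tarokh} lose nothing. In between, Toeplitz codes \cite{Liu} and overlapped Alamouti codes \cite{Shang} approach $R=1$ with an effective channel matrix that is never singular. These two works establish full diversity. To our knowledge, the best possible smallest singular value at a given rate has not been determined, and the known worst-case losses at $R=1$ have not been shown to be unavoidable for general codes.

In this paper, we answer these questions for linear codes of unrestricted block length whose guarantees hold for every model vector. We find the exact tradeoff between rate and guaranteed gain for complex-linear codes. We then show that allowing conjugation improves the gain near $R=1$ from order $1-R$ to order $\sqrt{1-R}$, and no further, for any fixed number of antennas above two. These results determine, up to absolute constants, the worst-case loss in the objective of \cite{Zhang} with prescribed weights, for all $K$ and $R$. With free weights, we show that optimal beams are within $6.03$~dB of every code.

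Our constructions use Bombieri's inequality for products of polynomials \cite{Bombieri} and the tensor product of two chain complexes, familiar from quantum coding \cite{Tillich}. Our converses combine a dimension count with an approximation lemma, a dual form of which underlies the symmetric extension bound in \cite[Th.~2]{Navascues}. The Gaussian randomization steps follow \cite{Luo,Wu}.

\section{System Model}
\subsection{FL System}
We consider one round of the system in \cite{Zhang} and omit the round index. The BS has $N$ antennas and holds the model $\th\in\RR^D$. Device $k\in\{1,\ldots,K\}$ has one antenna and a known channel $\h_k\in\CC^N\setminus\{\mathbf0\}$, which is the same on both links. It trains from a noisy copy of $\th$ and obtains a local model $\th_k$. The BS then forms a noisy version of $\sum_k\rho_k\th_k$, where $\rho_k\ge0$ and $\sum_k\rho_k=1$.

The receiver noise is white circular Gaussian, with variance $\sigma_{\rm d}^2$ at the devices and $\sigma_{\rm u}^2$ at the BS. The transmit energy is limited to $P_0\|\th\|^2$ at the BS and to $P_k\|\th_k\|^2$ at device $k$. As in the per-round problem of \cite{Zhang}, the factors $P_0,\ldots,P_K>0$ are given.

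\subsection{Linear Space-Time Codes}
A \emph{code} with even block length $D$ and duration $M$ consists of matrices $\B_1,\ldots,\B_N\in\CC^{M\times D}$ such that
\begin{align}
\sum_{n=1}^N\|\B_n\th\|^2\le\|\th\|^2,\quad\forall\,\th\in\RR^D. \label{eq:power}
\end{align}
Its \emph{rate} is $R=D/(2M)$. Let $\B(\h)=\sum_nh_n\B_n$ and $\G(\h)=\Re\{\B(\h)^H\B(\h)\}$. The \emph{gain} of the code at $\h$ is
\begin{align}
g(\h)=\lambda_{\min}(\G(\h))=\min_{\th\in\RR^D,\,\|\th\|=1}\|\B(\h)\th\|^2, \label{eq:gain}
\end{align}
and its \emph{uniform gain} is $\min_{\|\h\|=1}g(\h)$. We place no limit on the block length. A code can be repeated over consecutive blocks of a longer model without changing its rate or gain.

Every code is real-linear. Let $\tilde\th=[\I,\,j\I]\th\in\CC^{D/2}$ be the packed model. A code is \emph{complex-linear} if $\B_n\th=\C_n\tilde\th$ for some matrices $\C_n$. It is \emph{flat} if $\sum_n\B_n\B_n^H\preceq2\I$, which limits how far the power can be concentrated in time. For a complex-linear code, \eqref{eq:power} and flatness read $\sum_n\C_n^H\C_n\preceq\I$ and $\sum_n\C_n\C_n^H\preceq\I$, respectively. A unit-norm beam $\w$, as used in \cite{Zhang}, is the flat complex-linear code $\C_n=\bar w_n\I$. It has $R=1$ and $g(\h)=|\w^H\h|^2$.

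\section{Coded Downlink-Uplink Transmissions for FL}
Each link uses its own code, which may depend on all the channels. Let $d_k$ and $u_k$ be the gains at $\h_k$ of the downlink code and the uplink code. Devices with $\rho_k=0$ are ignored.

\subsection{Downlink Broadcast}
Antenna $n$ sends $\sqrt{P_0}\,\B_n\th$, which meets the energy limit by \eqref{eq:power}. The least-squares estimate at device $k$ is $\th$ plus Gaussian noise with covariance
\begin{align*}
\frac{\sigma_{\rm d}^2}{2P_0}\G(\h_k)^{-1}\preceq\frac{\sigma_{\rm d}^2}{2P_0d_k}\I .
\end{align*}

\subsection{Uplink Aggregation}
Device $k$ sends $\x_k\in\CC^M$. From the vector $\y_n$ received at each antenna $n$, the BS forms
\begin{align*}
\Re\Big\{\sum_n\B_n^T\y_n\Big\}=\sum_k\Re\{\B(\h_k)^T\x_k\}+\mathbf n .
\end{align*}
By \eqref{eq:power}, the covariance of $\mathbf n$ is at most $\frac{\sigma_{\rm u}^2}{2}\I$. To contribute $\alpha_k\th_k$ to this sum, device $k$ sends $\x_k=\alpha_k\overline{\B(\h_k)}\G(\h_k)^{-1}\th_k$. The energy is $\alpha_k^2\th_k^T\G(\h_k)^{-1}\th_k$, and by the Cauchy--Schwarz inequality no input with the same contribution uses less. Hence, the energy limit holds for every $\th_k$ if and only if $\alpha_k^2\le P_ku_k$. The BS divides by $\sum_k\alpha_k$, which gives $\rho_k=\alpha_k/\sum_i\alpha_i$.

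\subsection{Per-Round Objective}
The receivers can add independent noise so that both covariance bounds hold with equality. The model then follows the recursion of \cite{Zhang}, with the beam gains replaced by $d_k$ and $u_k$. For given weights, the largest feasible $\sum_k\alpha_k$ is $\min_k\sqrt{P_ku_k}/\rho_k$. Thus, the function $H$ that is minimized in each round of \cite{Zhang} becomes
\begin{align}
H_\rho=\sum_k\frac{a\rho_k+b\rho_k^2}{d_k}+c\max_k\frac{\rho_k^2}{P_ku_k}. \label{eq:H}
\end{align}
The positive constants $a,b\propto\sigma_{\rm d}^2/P_0$ and $c\propto\sigma_{\rm u}^2$ do not depend on the design.

Let $H^{\rm bf}_\rho$ be the infimum of \eqref{eq:H} over pairs of beams. Let $H^{\CC}_\rho(R)$ and $H^{\RR}_\rho(R)$ be its infima over pairs of complex-linear codes and pairs of arbitrary codes, respectively, of rate at least $R$. Let $H^{\rm sdr}_\rho$ be its infimum when the gains on each link are relaxed to $\h_k^H\W\h_k$, with one matrix $\W\succeq\mathbf0$ of unit trace per link.

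Every code satisfies $g(\h)\le\frac1D\tr\G(\h)=\h^H\W\h$ with $W_{in}=\frac1D\tr(\B_i^H\B_n)$, and $\tr\W\le1$ by \eqref{eq:power}. Therefore,
\begin{align}
H^{\rm sdr}_\rho\le H^{\RR}_\rho(R)\le H^{\CC}_\rho(R)\le H^{\rm bf}_\rho,\quad 0<R\le1. \label{eq:chain}
\end{align}
The per-round problem in \cite{Zhang} is to minimize $H^{\rm bf}_\rho$ over $\rho$.

\begin{remark}
Definitions \eqref{eq:power} and \eqref{eq:gain} ask a code to do what a beam does, namely, to respect the power limit and the noise level in every direction of $\RR^D$. If these were required only on average over directions, for example after a shared random rotation of the model, the losses could be smaller. Our converses do not cover that weaker requirement. They concern the link gains and \eqref{eq:H}, and they are not lower bounds on the training loss.
\end{remark}

\section{Limits of Joint Downlink-Uplink Coding}
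We first find the best uniform gain at a given rate, and then return to \eqref{eq:H}. Let $\Pc_m$ be the space of homogeneous polynomials of degree $m$ in $h_1,\ldots,h_N$, with $\Pc_{-1}=\{0\}$. Its dimension $n_m=\binom{m+N-1}{N-1}$ satisfies
\begin{align}
\frac{n_{m-1}}{n_m}=\frac{m}{m+N-1},\quad m\ge0,\ N\ge2. \label{eq:dim}
\end{align}

\subsection{Complex-Linear Codes}
Our code regards the packed model as the coefficient vector of a polynomial, and antenna $n$ sends the product of this polynomial with the $n$-th variable. The channel therefore multiplies the model by a linear form.

\begin{lemma}\label{lem:poly}
Let $N\ge2$. There exist flat complex-linear codes with the following parameters.
\begin{itemize}
\item[(i)] For each integer $m\ge0$: rate $\frac{m+1}{m+N}$, block length $2n_m$, and uniform gain at least $\frac1{m+N}$.
\item[(ii)] For each $\W\succeq\mathbf0$ of unit trace and each $0<R<1$: rate at least $R$, and $g(\h)\ge\frac{1-R}{6}\h^H\W\h$ for all $\h$.
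\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:poly}.
\end{IEEEproof}

For the converse, we let the model vector depend polynomially on the channel. The next lemma shows that the received signal is then close to a polynomial of lower degree. We write $\|\cdot\|_S$ for the $L^2$ norm under the uniform probability measure on the unit sphere of $\CC^N$, and $\Pc_m^M$ for the vectors with $M$ entries in $\Pc_m$.

\begin{lemma}\label{lem:dist}
For $m\ge0$ and $\f_1,\ldots,\f_N\in\Pc_m^M$,
\begin{align*}
\min_{\mathbf q\in\Pc_{m-1}^M}\Big\|\sum_n\bar h_n\f_n-\mathbf q\Big\|_S^2\le\frac{1}{m+N}\sum_n\|\f_n\|_S^2 .
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:dist}.
\end{IEEEproof}

\begin{proposition}\label{prop:complex}
For $N\ge2$ and $0<R<1$, the largest uniform gain of a complex-linear code of rate at least $R$ is
\begin{align}
1\Big/\Big\lceil\frac{N-1}{1-R}\Big\rceil. \label{eq:stair}
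\end{align}
At rate $1$ or above, it is zero.
\end{proposition}
\begin{IEEEproof}
Let $m=\lceil\frac{N-1}{1-R}\rceil-N\ge0$, so that
\begin{align}
\frac{m}{m+N-1}<R\le\frac{m+1}{m+N}. \label{eq:window}
\end{align}
Lemma~\ref{lem:poly}(i) attains \eqref{eq:stair}. Conversely, take any complex-linear code of rate at least $R$ and uniform gain $g$. For $\f\in\Pc_m^{D/2}$, let $\bm\phi=\sum_n\bar h_n\C_n\f$. The orthogonal projection of $\bm\phi$ onto $\Pc_{m-1}^M$ is linear in $\f$. By \eqref{eq:dim} and \eqref{eq:window}, we have $\frac D2n_m>Mn_{m-1}$, so this projection vanishes for some $\f\ne\mathbf0$. We apply \eqref{eq:gain} at $\bar\h$, then Lemma~\ref{lem:dist}, and then \eqref{eq:power}, to obtain
\begin{align*}
g\|\f\|_S^2\le\|\bm\phi\|_S^2\le\frac{\sum_n\|\C_n\f\|_S^2}{m+N}\le\frac{\|\f\|_S^2}{m+N}.
\end{align*}
At rate $1$ or above, this argument applies to every $m$.
\end{IEEEproof}

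For comparison, the Toeplitz code \cite{Liu} convolves the model with the channel. If $\h$ is proportional to the coefficients of $(1-z)^{N-1}$, it takes $(N-1)$-th differences. A sampled smooth pulse then shows that its uniform gain is $O((1-R)^{2N-2})$ for fixed $N$, whereas \eqref{eq:stair} is of order $1-R$.

\subsection{Real-Linear Codes}
Conjugation allows us to square the redundancy $1-R$ while losing only half of the gain. Take a complex-linear code with $\C_n\in\CC^{M\times d}$. Split a new packed model into $\x_1\in\CC^d\otimes\CC^M$ and $\x_2\in\CC^M\otimes\CC^d$, and let antenna $n$ send
\begin{align}
\frac1{\sqrt2}\begin{bmatrix}(\C_n\otimes\I)\x_1+(\I\otimes\C_n)\x_2\\ (\I\otimes\C_n^T)\bar\x_1-(\C_n^T\otimes\I)\bar\x_2\end{bmatrix}. \label{eq:product}
\end{align}
This is the Alamouti pattern with matrix entries.

\begin{lemma}\label{lem:product}
If the complex-linear code is flat and has rate $q\le1$ and gain $g(\h)$, then \eqref{eq:product} is a flat code with rate $\frac{2q}{1+q^2}\ge1-(1-q)^2$ and gain at least $g(\h)/2$.
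\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:product}.
\end{IEEEproof}

The construction cannot be iterated, since its output is not complex-linear. The next result shows that no other construction improves the exponent.

\begin{proposition}\label{prop:real}
Let $N\ge3$ and $0<R\le1$.
\begin{itemize}
\item[(i)] If $R<1$, some flat code of rate at least $R$ has uniform gain at least $1\big/\big(2\big\lceil\frac{N-1}{\sqrt{1-R}}\big\rceil\big)$.
\item[(ii)] Every code of rate at least $R$ has uniform gain at most $\frac6R\sqrt{1-R}$.
\item[(iii)] Every flat code of rate at least $R$ has uniform gain at most $\frac2R\sqrt{\frac{2(1-R)}{(N-1)(N-2)}}$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:real}.
\end{IEEEproof}

Thus, for $R\ge1/2$, the best uniform gain is of order $\sqrt{1-R}$ for each fixed $N\ge3$. Among flat codes, it is $\sqrt{1-R}/N$ up to absolute constants. The condition $N\ge3$ is necessary, since the Alamouti code has uniform gain $1/2$ at $R=1$ when $N=2$.

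\subsection{Prescribed Aggregation Weights}
Let $\Gamma_{\CC}$ be the supremum of $H^{\CC}_\rho(R)/H^{\rm sdr}_\rho$ over all channels, weights and positive constants $a,b,c,P_k$, for given $N$, $K$ and $R$. Define $\Gamma_{\RR}$ in the same way from $H^{\RR}_\rho(R)$.

\begin{proposition}\label{prop:main}
Let $K\ge1$, $0<R\le1$, and $\Lambda=\min\{K,\frac1{1-R}\}$, with $\Lambda=K$ at $R=1$. Then
\begin{align}
\Lambda/68&\le\Gamma_{\CC}\le8\Lambda, && N\ge2, \label{eq:GC}\\
\sqrt\Lambda/240&\le\Gamma_{\RR}\le12\sqrt\Lambda, && N\ge3. \label{eq:GR}
\end{align}
The lower bounds already hold for unit-norm channels, equal weights and equal $P_k$, in the limit where the uplink noise dominates.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

At the bandwidth of \cite{Zhang}, the worst-case loss of a single beam is therefore of optimal order among all complex-linear codes. Likewise, the scheme of \cite{Wu} is of optimal order among all codes. Extra bandwidth changes these orders only when $1-R$ is large compared with $1/K$. Beyond that point, the worst-case loss depends on neither $K$ nor $N$, up to constants. In particular, \eqref{eq:chain}, \eqref{eq:GC} at rate $1$, and \eqref{eq:GR} show that on some channels a code of rate $R$ improves on the best pair of beams by a factor $\Omega(K\sqrt{1-R})$.

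\begin{remark}
Suppose that unit-norm channels become dense on the sphere as $K\to\infty$. By \eqref{eq:net} below, the largest value of $\min_kg(\h_k)$ over complex-linear codes converges to \eqref{eq:stair}. In this limit, adapting the code to the channels brings no benefit to the weakest device.
\end{remark}

\subsection{Free Aggregation Weights}
When the weights are optimized together with the beams, as in \cite{Zhang}, no comparable improvement is possible.

\begin{proposition}\label{prop:free}
For all channels and constants,
\begin{align*}
\inf_\rho H^{\rm bf}_\rho\le4\inf_\rho H^{\rm sdr}_\rho .
\end{align*}
Hence, no pair of codes, at any rate, reduces the optimal per-round objective of \cite{Zhang} by more than a factor of four.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:free}.
\end{IEEEproof}

\section{Numerical Examples}
Table~\ref{tab:ex} evaluates the formulas above for $N=4$. By Proposition~\ref{prop:real}, every code of rate $1$ has zero uniform gain, and the SDR bound shows that no code of any rate exceeds $1/4$. The polynomial codes in the table are exactly optimal among complex-linear codes. The product code nearly doubles their gain with $11\%$ extra bandwidth, and it multiplies their gain by more than six with $1\%$ extra bandwidth. The block lengths grow exponentially with $N$ at a fixed rate, so the explicit codes are suited to small arrays.

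\begin{table}[t]
\centering
\caption{Guaranteed uniform gain for $N=4$ antennas}\label{tab:ex}
\begin{tabular}{lccc}
\toprule
Code & Rate & Gain & Block length\\
\midrule
Beamforming \cite{Zhang} & $1$ & $0$ & $2$\\
Orthogonal design \cite{Tarokh} & $0.75$ & $1/4$ & $6$\\
Polynomial, $m=26$ & $0.9$ & $1/30$ & $7308$\\
Product, $m=4$ & $0.899$ & $1/16$ & $7840$\\
Polynomial, $m=296$ & $0.99$ & $1/300$ & $8.8\times10^6$\\
Product, $m=19$ & $0.990$ & $1/46$ & $1.1\times10^7$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We have determined how far linear codes with guarantees in every model direction can improve the per-round objective of joint downlink-uplink beamforming. The improvement is at most a factor of four with free weights. With prescribed weights and at least three antennas, the worst-case loss against the SDR is of order $\min\{K,1/(1-R)\}$ for complex-linear codes, and of the order of its square root for real-linear codes. The optimal uniform gain is known exactly in the complex-linear case. The exact constant for real-linear codes, and the shortest block length that attains these orders, remain open.

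\appendices

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}
A unitary mixing of the antennas preserves $\sum_n\C_n^H\C_n$ and $\sum_n\C_n\C_n^H$, so we may take $\W=\mathrm{diag}(\omega_1,\ldots,\omega_N)$. Let $\{\mathbf e_\nu\}$ be an orthonormal basis indexed by $\nu\in\mathbb Z_{\ge0}^N$, and let $1_n$ be the $n$-th unit index. Define
\begin{align*}
\A_n\mathbf e_\nu=\sqrt{\nu_n+1}\,\mathbf e_{\nu+1_n}.
\end{align*}
This is multiplication by $z_n$ in the basis $z^\nu/\sqrt{\nu!}$. Checking on basis vectors gives $\A_i^H\A_n=\delta_{in}\I+\A_n\A_i^H$. Hence, for all $\mathbf t\in\CC^N$ and all finitely supported $\x$,
\begin{align}
\Big\|\sum_nt_n\A_n\x\Big\|^2=\|\mathbf t\|^2\|\x\|^2+\Big\|\sum_n\bar t_n\A_n^H\x\Big\|^2. \label{eq:ccr}
\end{align}

Let $\ell(\nu)=\sum_n\omega_n\nu_n$ and
\begin{align*}
\Ac(m,s)=\Big\{\nu:\ \sum_n\nu_n=m,\ \ell(\nu)\le s\Big\}.
\end{align*}
Since $\omega_n\le1$, the operator $\A_n$ maps the span of $\Ac(m,s)$ into the span of $\Ac(m+1,s+1)$. Let $\C_n$ be this restriction multiplied by $\sqrt{\omega_n/(s+1)}$.

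The matrix $\sum_n\C_n^H\C_n$ is diagonal with entries $(\ell(\nu)+1)/(s+1)\le1$. The matrix $\sum_n\C_n\C_n^H$ is diagonal, and its entry at an output index $\nu$ is at most $\ell(\nu)/(s+1)\le1$. Thus, whenever $\Ac(m,s)$ is nonempty, we have a flat code of rate $|\Ac(m,s)|/|\Ac(m+1,s+1)|$. By \eqref{eq:ccr} with $t_n=\sqrt{\omega_n}h_n$, its gain is at least $\h^H\W\h/(s+1)$.

For (i), take $\W=\I/N$ and $s=m/N$. The two index sets then have sizes $n_m$ and $n_{m+1}$.

For (ii), let $\mu=\lceil\frac2{1-R}\rceil-1\ge2$ and $m=N\mu-1$. Define $a_i=|\Ac(m+i,2\mu+i)|$ for $0\le i\le\mu$. This sequence is nondecreasing. If $\nu$ is uniform among the indices of degree $m$, then $\E\,\ell(\nu)=m/N<\mu$ by symmetry. Markov's inequality gives $a_0\ge n_m/2$. By \eqref{eq:dim}, we have $n_{i+1}/n_i\le1+1/\mu$ for $i\ge m$. Since also $2\le(1+1/\mu)^\mu$,
\begin{align*}
\frac{a_\mu}{a_0}\le\frac{2n_{m+\mu}}{n_m}\le\Big(1+\frac1\mu\Big)^{2\mu}.
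\end{align*}
Therefore, for some $i<\mu$,
\begin{align*}
\frac{a_i}{a_{i+1}}\ge\Big(\frac{\mu}{\mu+1}\Big)^2\ge1-\frac2{\mu+1}\ge R .
\end{align*}
The code built on $\Ac(m+i,2\mu+i)$ has $s+1\le3\mu\le6/(1-R)$, which proves (ii).\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:dist}}\label{app:dist}
Let $\h\sim\mathcal{CN}(\mathbf0,\I)$, and let $\partial_n$ and $\bar\partial_n$ be the derivatives with respect to $h_n$ and $\bar h_n$. By Gaussian integration by parts, $\bar h_n-\partial_n$ is the adjoint of $\bar\partial_n$. The $\f_i$ are holomorphic, so $\bar\partial_n(\bar h_i-\partial_i)\f_i=\delta_{in}\f_i$. With $\mathbf q=\sum_n\partial_n\f_n\in\Pc_{m-1}^M$, it follows that
\begin{align}
\E\Big\|\sum_n\bar h_n\f_n-\mathbf q\Big\|^2=\sum_n\E\|\f_n\|^2. \label{eq:ibp}
\end{align}
The radius $r=\|\h\|$ is independent of the direction of $\h$, which is uniform. Let $\Delta$ be the minimum in the lemma. Given $r$, the left side of \eqref{eq:ibp} has conditional value
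\begin{align*}
r^{2m+2}\Big\|\sum_n\bar h_n\f_n-r^{-2}\mathbf q\Big\|_S^2\ge r^{2m+2}\Delta .
\end{align*}
The right side of \eqref{eq:ibp} equals $\E[r^{2m}]\sum_n\|\f_n\|_S^2$. Since $\E[r^{2m+2}]=(m+N)\E[r^{2m}]$, the lemma follows.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}
The code sends $2dM$ complex symbols in $M^2+d^2$ channel uses. Its rate is $2q/(1+q^2)=1-(1-q)^2/(1+q^2)$.

The noiseless received signal is \eqref{eq:product} with $\C_n$ replaced by $\C=\sum_nh_n\C_n$. Conjugate its lower block, which does not change the norm. The cross terms in the squared norms of the two blocks are then $\pm\Re\{\x_1^H(\C^H\otimes\C)\x_2\}$, and they cancel. The received energy is
\begin{align}
&\tfrac12\x_1^H(\C^H\C\otimes\I+\I\otimes\C\C^H)\x_1\nonumber\\
&\quad+\tfrac12\x_2^H(\I\otimes\C^H\C+\C\C^H\otimes\I)\x_2, \label{eq:lap}
\end{align}
which is at least $\frac12g(\h)(\|\x_1\|^2+\|\x_2\|^2)$.

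Let $\mathbf S=\sum_n\C_n^H\C_n\preceq\I$ and $\mathbf T=\sum_n\C_n\C_n^H\preceq\I$. Summing \eqref{eq:lap} over the standard basis vectors $\h$ proves \eqref{eq:power}. Finally, a map $\B\th=\mathbf U\tilde\th+\mathbf V\overline{\tilde\th}$ satisfies $\B\B^H=2(\mathbf U\mathbf U^H+\mathbf V\mathbf V^H)$. Thus, for \eqref{eq:product}, the matrix $\sum_n\B_n\B_n^H$ is block diagonal with blocks $\mathbf T\otimes\I+\I\otimes\mathbf T$ and $\bar{\mathbf S}\otimes\I+\I\otimes\bar{\mathbf S}$. Both are at most $2\I$.\hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:real}}\label{app:real}
For (i), apply Lemma~\ref{lem:product} to the flat code that attains \eqref{eq:stair} at rate $1-\sqrt{1-R}$.

The bounds in (ii) and (iii) decrease with $R$, so we may let $R$ be the rate of the code itself. Let its uniform gain be $g>0$, which forces $R\le1$. Suppose that $\sum_n\B_n\B_n^H\preceq2\beta\I$. We will show that
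\begin{align}
g\le\frac{2\beta t}{R},\quad\text{where } t=\sqrt{\frac{2(1-R)}{(N-1)(N-2)}}\le1. \label{eq:goal}
\end{align}
Taking $\beta=1$ gives (iii). For (ii), keep only three antennas, which does not lower the uniform gain. By \eqref{eq:power}, applied to real and imaginary parts, each $\B_n$ has operator norm at most $\sqrt2$. Hence, \eqref{eq:goal} applies with $N=\beta=3$.

\emph{Step 1: the unused dimensions.} For $\|\h\|=1$, let
\begin{align*}
\F(\h)=\frac1{\sqrt2}\begin{bmatrix}\B(\h)\\ \overline{\B(\h)}\end{bmatrix},\qquad \F^H\F=\G\succeq g\I .
\end{align*}
Let $\bm\Pi(\h)$ be the orthogonal projector onto $\ker\F^H$, which has dimension $2M(1-R)$. For every $\y\in\CC^{2M}$,
\begin{align}
\|\F^H\y\|^2\ge g\big(\|\y\|^2-\|\bm\Pi\y\|^2\big). \label{eq:gap}
\end{align}
The range of $\F$ is invariant under $(\y_1,\y_2)\mapsto(\bar\y_2,\bar\y_1)$. Therefore, the two diagonal $M\times M$ blocks of $\bm\Pi$ have the same trace, namely, $M(1-R)$.

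\emph{Step 2: a space of test functions.} Fix $m\ge0$ and let $\mathcal H=\Pc_{m+1}^M\oplus\Pc_{m-1}^M$. By \eqref{eq:dim}, the ratio $\kappa=(n_{m+1}+n_{m-1})/(2n_m)$ satisfies
\begin{align}
\kappa-1=\frac{(N-1)(N-2)}{2(m+1)(m+N-1)}>0. \label{eq:kappa}
\end{align}
Let $\mathcal N$ be the space of all $\bm\psi\in\mathcal H$ for which $\F^H\bm\psi$ is orthogonal to $\Pc_m^D$. Counting equations gives
\begin{align}
\dim\mathcal N\ge M(n_{m+1}+n_{m-1})-Dn_m=2Mn_m(\kappa-R). \label{eq:count}
\end{align}
For $\bm\psi=(\bm\psi_1,\bm\psi_2)$, we have
\begin{align*}
\sqrt2\,\F^H\bm\psi=\sum_n\bar h_n\B_n^H\bm\psi_1+\sum_nh_n\B_n^T\bm\psi_2,
\end{align*}
and the second sum lies in $\Pc_m^D$. If $\bm\psi\in\mathcal N$, then $\|\F^H\bm\psi\|_S$ equals the distance from $\F^H\bm\psi$ to $\Pc_m^D$. Lemma~\ref{lem:dist} at degree $m+1$ gives $\|\F^H\bm\psi\|_S^2\le\beta\|\bm\psi\|_S^2/(m+N+1)$. Combining this with \eqref{eq:gap}, we obtain
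\begin{align}
\|\bm\Pi\bm\psi\|_S^2\ge(1-\xi)\|\bm\psi\|_S^2,\quad \xi=\frac{\beta}{g(m+N+1)}. \label{eq:inside}
\end{align}

\emph{Step 3: comparing dimensions.} By unitary invariance, an orthonormal basis $\{p_l\}$ of $\Pc_i$ satisfies $\sum_l|p_l(\h)|^2=n_i$ on the sphere. By Step~1, the sum of $\|\bm\Pi\bm\psi\|_S^2$ over an orthonormal basis of $\mathcal H$ is then
\begin{align*}
(n_{m+1}+n_{m-1})M(1-R)=2Mn_m\kappa(1-R).
\end{align*}
This sum does not depend on the basis, so we may use one that contains a basis of $\mathcal N$. From \eqref{eq:count} and \eqref{eq:inside},
\begin{align*}
(1-\xi)(\kappa-R)\le\kappa(1-R),
\end{align*}
which also holds trivially if $\xi>1$. Rearranging gives $\xi\ge R(\kappa-1)/(\kappa-R)$. By \eqref{eq:kappa},
\begin{align*}
g&\le\frac{\beta}{R(m+N+1)}\Big(1+\frac{1-R}{\kappa-1}\Big)\\
&\le\frac\beta R\Big(\frac1{m+N+1}+t^2(m+1)\Big).
\end{align*}
If $t>0$, choose $m=\lfloor1/t\rfloor-1\ge0$. Each term in the last parentheses is then at most $t$, which proves \eqref{eq:goal}. If $t=0$, let $m\to\infty$.\hfill\IEEEQED

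\section{Proof of Proposition~\ref{prop:main}}\label{app:main}
\emph{Upper bounds.} Suppose that, for every $\W\succeq\mathbf0$ of unit trace, some code in the class has $g(\h_k)\ge\gamma\h_k^H\W\h_k$ for all $k$. Using such a code on each link bounds the ratio by $1/\gamma$.

For $R<1$, Lemma~\ref{lem:poly}(ii) gives $\gamma=(1-R)/6$ with complex-linear codes. Applying it at rate $1-\sqrt{1-R}$, followed by Lemma~\ref{lem:product}, gives $\gamma=\sqrt{1-R}/12$ with real-linear codes.

The bounds in terms of $K$ are due to \cite{Luo,Wu}, and we recall the argument. Draw independent $\v_1,\v_2\sim\mathcal{CN}(\mathbf0,\W)$. For each $k$ with $\h_k^H\W\h_k>0$, the variables $X_{k,i}=|\v_i^H\h_k|^2/(\h_k^H\W\h_k)$, $i=1,2$, are independent unit exponentials. Thus,
\begin{align*}
\Pr(X_{k,1}<x)\le x,\qquad \Pr(X_{k,1}+X_{k,2}<x)\le x^2/2 .
\end{align*}
By the union bound and Markov's inequality, some realization has $X_{k,1}\ge1/(4K)$ for all these $k$ and $\|\v_1\|^2\le2$. The beam $\v_1/\|\v_1\|$ gives $\gamma=1/(8K)$.

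Similarly, some realization has $X_{k,1}+X_{k,2}\ge1/\sqrt{2K}$ for all these $k$ and $\|\v_1\|^2+\|\v_2\|^2\le4$. The Alamouti code on these two beams has rate $1$ and gain $(|\v_1^H\h|^2+|\v_2^H\h|^2)/(\|\v_1\|^2+\|\v_2\|^2)$. It gives $\gamma\ge1/(6\sqrt K)$. Taking the better code in each class proves the upper bounds.

\emph{Lower bounds.} Let $r=2$ for \eqref{eq:GC} and $r=3$ for \eqref{eq:GR}. If $K<r$ or $R<1/2$, then $\Lambda\le2$, and the bounds follow from \eqref{eq:chain}. Assume otherwise, and use channels supported on the first $r$ antennas.

Let $p=\lfloor(K/r)^{1/(2r-2)}\rfloor\ge\frac12(K/r)^{1/(2r-2)}$. Consider the vectors in $\CC^r$ that have one entry equal to $1$ and all other entries at centers of the $p\times p$ grid of cells in $[-1,1]^2$. There are at most $rp^{2r-2}\le K$ of them. Normalize them and take them as the channels, with repetitions if necessary.

Dividing a unit vector by an entry of largest modulus puts it within $\delta=\sqrt{2(r-1)}/p$ of one of the grid vectors. Normalization does not increase distances between vectors of norm at least one. Hence, every unit vector in $\CC^r$ is, up to a phase, within $\delta$ of a channel. We have $\delta^2\le16/K$ for $r=2$, and $\delta^2\le28/\sqrt K$ for $r=3$.

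For any code, $g(\h)$ is invariant to the phase of $\h$. Also, $\sqrt{g(\h)}$ is $1$-Lipschitz, since \eqref{eq:power} implies $\|\B(\h)\th\|\le\|\h\|\|\th\|$. If $g_r$ is the uniform gain of the code restricted to the first $r$ antennas, then
\begin{align}
\min_kg(\h_k)\le(\sqrt{g_r}+\delta)^2\le2(g_r+\delta^2). \label{eq:net}
\end{align}
For a complex-linear code and $r=2$, Proposition~\ref{prop:complex} gives $g_r\le1-R$, so \eqref{eq:net} is at most $34/\Lambda$. For any code and $r=3$, Proposition~\ref{prop:real}(ii) gives $g_r\le12\sqrt{1-R}$, so \eqref{eq:net} is at most $80/\sqrt\Lambda$.

Now let $\rho_k=1/K$ and $P_k=P$. Every pair of codes has $H_\rho\ge c/(K^2P\min_ku_k)$. On the other hand, the matrix $\W$ that is uniform on the first $r$ antennas gives $H^{\rm sdr}_\rho\le r(a+b)+rc/(K^2P)$. Letting $P\to0$ yields the ratios $\Lambda/68$ and $\sqrt\Lambda/240$.\hfill\IEEEQED

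\section{Proof of Proposition~\ref{prop:free}}\label{app:free}
Take weights $\rho$ and matrices $\W^{\rm dl},\W^{\rm ul}$ with a finite relaxed objective $H_0$, and let $d_k,u_k$ be the relaxed gains. Write $H_0=H_a+H_b+H_c$, according to the three constants in \eqref{eq:H}. Draw independent $\v\sim\mathcal{CN}(\mathbf0,\W^{\rm dl})$ and $\w\sim\mathcal{CN}(\mathbf0,\W^{\rm ul})$. For $\rho_k>0$, define
\begin{align*}
\zeta_k=\min\Big\{1,\ \frac{|\v^H\h_k|^2}{d_k},\ \frac{|\w^H\h_k|}{\sqrt{u_k}}\Big\},\qquad Z=\sum_k\rho_k\zeta_k .
\end{align*}
Since $\Pr(\zeta_k>x)=e^{-x-x^2}$ for $0\le x<1$,
\begin{align*}
\E Z=\int_0^1e^{-x-x^2}dx=0.507\ldots>\tfrac12 .
\end{align*}
Use the beams $\v/\|\v\|$ and $\w/\|\w\|$ with the weights $\rho_k\zeta_k/Z$. By the definition of $\zeta_k$, the objective \eqref{eq:H} is at most $4H_0(X/Z+Y/Z^2)$, where
\begin{align*}
X=\frac{\|\v\|^2H_a}{4H_0},\qquad Y=\frac{\|\v\|^2H_b+\|\w\|^2H_c}{4H_0}.
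\end{align*}
With $\tau=H_a/H_0$, Jensen's inequality gives
\begin{align*}
\E[X+\sqrt Y]\le\frac\tau4+\frac{\sqrt{1-\tau}}2\le\frac12 .
\end{align*}
Hence, some realization has $Z>X+\sqrt Y$. For this realization, $X/Z+Y/Z^2\le(X+\sqrt Y)/Z<1$, so the objective is at most $4H_0$. The last statement of the proposition follows from \eqref{eq:chain}.\hfill\IEEEQED

\end{document}
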